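\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\nb}{\overline{n}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}

\title[Sharp stopping times via group sparsity]{Sharp Stopping Times for Learning Dynamical Systems via Group Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Governing equations shared by several data sources can be learned by alternating group hard thresholding with least squares. Schaeffer, Tran, and Ward showed that this scheme converges to a local minimizer when the dictionary is coercive. We determine how long it takes. With $\nb$ candidate functions and Gram matrices whose spectra lie in $[\delta,1-\lb]$, the scheme stops exactly after $O(\nb/(\delta\lb))$ iterations, for all velocity data, thresholds, initial guesses, and numbers of sources. The worst case is $\nb(\delta\lb)^{-1+o(1)}$ when $1/(\delta\lb)$ grows subexponentially in $\nb$. It is $\Theta(\nb/\delta)$ when $\lb=1/2$ and $1/\delta$ is polynomial in $\nb$. We also obtain explicit bounds without coercivity, which cover degenerate sources and underdetermined dictionaries. The slow examples can be generated by periodic orbits of linear systems.
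\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Sparse regression identifies a differential equation by fitting observed velocities with a few columns of a large dictionary \cite{BPK}. When the observations come from several bifurcation regimes, the active terms are shared but their coefficients differ. In \cite{STW}, this situation was modeled by an $\ell^{2,0}$ penalized least-squares problem, and was solved by a scheme which thresholds a gradient step and then refits the surviving terms. The main result there, \cite[Theorem 4.1]{STW}, states that the objective does not increase, that subsequences approach local minimizers, and that the whole sequence converges if the dictionary is coercive. It gives no iteration count. Since a discarded term may be selected again, it is not clear that the count can be controlled by the dictionary alone in any useful way.

Iteration counts are known for several related methods. In \cite{ZS}, the sequential thresholding method of \cite{BPK} was shown to stop within as many steps as there are columns, and a version for parameterized libraries appears in \cite{WK}. Both rely on the supports being nested. In \cite{BD}, convergence of penalized iterative hard thresholding was proved using a surrogate function. In \cite[Theorem 3.4]{Lu}, its number of support changes was bounded by a multiple of the initial objective gap divided by the penalty parameter. This bound grows with the size of the data and diverges as the threshold tends to zero. In \cite{ZPX}, a Newton method for the $\ell^0$ penalty was shown to converge globally and, eventually, quadratically. For the group penalty, an active set method with continuation was analyzed in \cite{JJL} under a block coherence condition.

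For hard thresholding pursuit, which keeps a prescribed number $s$ of terms, finite termination was deduced in \cite{Foucart} from the finiteness of the set of supports; see \cite{WDY} for a recent use of this argument. In \cite{BFH}, recovery in $O(s)$ iterations was obtained under a restricted isometry condition. In \cite{SL1,SL2}, support recovery in $O(s\kappa\log\kappa)$ iterations was obtained under conditions on the signal and on a restricted condition number $\kappa$. The last three papers use the idea that a large coefficient cannot be lost once the error is small, and we borrow this idea.

In this work, we bound the exact stopping time of the penalized scheme with no assumption on the signal or the noise. The bound is linear in the condition number, has no logarithmic factor, and does not involve the data or the threshold. We also prove that its dependence on the conditioning is optimal. To our knowledge, neither statement was available for this scheme, even for one source. The lower bound uses a counter which repeatedly restarts a smaller problem, in the spirit of the exponentially long transients of symmetric threshold networks \cite{GM}. Here the counter must also survive exact least-squares refitting, and multiplying its running time by $q$ may cost only a factor $O(q)$ in conditioning.

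Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:guar} introduces two substitutes for coercivity. Section~\ref{sec:method} recalls the scheme and states the main results. Examples are given in Section~\ref{sec:examples}, remaining questions in Section~\ref{sec:conclusion}, and the proofs of the main results in the Appendix.

\section{Problem Statement}\label{sec:problem}

For $i=1,\dots,m$, source $i$ consists of $\ell_i$ samples of a trajectory of $\dot x=f(x;\lambda^{(i)})$ in $\R^n$. The dictionary $D^{(i)}\in\R^{\ell_i\times\nb}$ contains the sampled monomials of degree at most $p$, up to a scalar factor. The vector $V^{(i)}\in\R^{\ell_i}$ contains one component of the sampled velocity. In the theorems below, $D^{(i)}$ and $V^{(i)}$ may be arbitrary matrices and vectors.

A coefficient matrix $C\in\R^{\nb\times m}$ has columns $c^{(i)}$ and rows $C_j$. Its support is the set of indices of its nonzero rows, and $\|C\|_{2,0}=|\supp C|$. We use Euclidean norms for vectors and coefficient matrices, and the spectral norm for operators. As in \cite{STW}, write $D\star C=[D^{(1)}c^{(1)},\dots,D^{(m)}c^{(m)}]$. For $\gamma>0$, the problem is
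\begin{equation}
\boxed{\ \min_C\ F(C):=L(C)+\gamma\|C\|_{2,0},\qquad L(C):=\|D\star C-V\|^2.\ }
\end{equation}
Let $L_{\min}=\min L$. If $\widehat V$ is the orthogonal projection of $V$ onto the range of $D$, then $L(C)-L_{\min}=\|D\star C-\widehat V\|^2$.

Throughout, the dictionary is scaled so that
\begin{equation}\label{eq:scale}
\|D^{(i)}\|^2\le1-\lb\quad\text{for all } i,\qquad 0\le\lb<1.
\end{equation}
The proof in \cite{STW} assumes $\lb>0$, and one can always arrange $\lb=1/2$ by rescaling. We call $D$ \emph{coercive with constant} $\delta>0$ if $\|D^{(i)}u\|^2\ge\delta\|u\|^2$ for all $i$ and $u$.

\section{Convergence Guarantees}\label{sec:guar}

Coercivity fails as soon as one source lies on an algebraic hypersurface of degree at most $p$. Our first substitute asks only that omitting terms of a given model be visible in the combined data. Let $B\in\R^{\nb\times m}$ have support $J$. Positive numbers $(\kappa_j)_{j\in J}$ are \emph{weights for} $B$ if
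\begin{equation}\label{eq:weights}
\|D\star(C-B)\|^2\ \ge\sum_{j\in J:\ C_j=0}\frac{\|B_j\|^2}{\kappa_j}\qquad\text{for every } C.
\end{equation}
Taking $C$ to be $B$ with one row set to zero shows that $\kappa_j\ge1$.

\begin{proposition}\label{prop:weights}
\begin{enumerate}[label=(\alph*)]
\item Suppose $\|D^{(i)}u\|^2\ge\delta_i\|u\|^2$ for all $u$, where $\delta_i\ge0$. Then $\kappa_j=\|B_j\|^2/\sum_i\delta_iB_{ji}^2$ are weights for $B$, provided the denominators are positive.
\item The matrix $B$ has weights if and only if the following holds. For every $j\in J$ there is a source $i$ with $B_{ji}\neq0$ such that the $j$th monomial occurs in no polynomial of degree at most $p$ vanishing on the samples of source $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), apply the hypothesis to each column of $C-B$ and keep only the rows on which $C$ vanishes.

For (b), let $r_{ij}$ be the distance from column $j$ of $D^{(i)}$ to the span of its other columns. The condition on the monomial says that $r_{ij}>0$. Since $\|D^{(i)}u\|\ge r_{ij}|u_j|$ for each $j$, averaging gives $\|D^{(i)}u\|^2\ge|J|^{-1}\sum_{j\in J}r_{ij}^2u_j^2$. As in (a), the numbers $\kappa_j=|J|\,\|B_j\|^2/\sum_ir_{ij}^2B_{ji}^2$ are weights.

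Conversely, suppose the condition fails for some $j\in J$. Then every $D^{(i)}$ has a null vector whose $j$th entry is $-B_{ji}$. Adding these vectors to the columns of $B$ gives a matrix $C$ with $C_j=0$ and $D\star(C-B)=0$, so \eqref{eq:weights} fails.
\end{proof}

The second substitute is coercivity on sparse subsets. For $D\ne0$, define
\[
\delta_*:=\min\big\{\sigma_{\min}(D^{(i)}_I)^2:\ 1\le i\le m,\ I\neq\emptyset,\ D^{(i)}_I\text{ has independent columns}\big\},
\]
where the subscript $I$ selects columns. This number lies in $(0,1]$ for every nonzero dictionary.

\begin{proposition}\label{prop:star}
For every $i$ and every column set $S$, each nonzero singular value of $D^{(i)}_S$ is at least $\sqrt{\delta_*}$.
\end{proposition}

\begin{proof}
Drop the superscript, and let $I\subset S$ index a basis of the range of $D_S$. For $w$ in this range, $\|D_S^Tw\|^2\ge\|D_I^Tw\|^2\ge\delta_*\|w\|^2$.
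\end{proof}

\section{Numerical Method}\label{sec:method}

Let $H_{\sqrt\gamma}$ set to zero all rows of norm at most $\sqrt\gamma$. Starting from any $C^0$, the scheme of \cite{STW} is
\begin{equation}\label{eq:scheme}
\boxed{\ \begin{aligned}
g^k&=D^T\star(V-D\star C^k),\\
\widetilde C^{k+1}&=H_{\sqrt\gamma}(C^k+g^k),\qquad S^{k+1}=\supp\widetilde C^{k+1},\\
C^{k+1}&\in\operatorname{argmin}\{L(C):\ \supp C\subset S^{k+1}\}.
\end{aligned}\ }
\end{equation}
Its \emph{stopping time} is $T:=\min\{k\ge1:S^{k+1}=S^k\}$.

If the minimizer in \eqref{eq:scheme} is not unique, any choice is allowed, except that we keep $C^{k+1}=C^k$ when $S^{k+1}=S^k$. Some such convention is needed: for $D=(\frac12,\frac12)$ and $V=\gamma=1$, the divergent sequence $C^k=(k+4,-k-2)^T$ satisfies \eqref{eq:scheme}. The pseudo-inverse obeys the convention. So does the \emph{nearest-solution rule}, which picks the minimizer closest to $\widetilde C^{k+1}$.

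\begin{theorem}\label{thm:upper}
Assume \eqref{eq:scale}, and let $m$, $V$, $\gamma>0$, and $C^0$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item The values $F(C^k)$ do not increase, $T\le2^{\nb}$, and $C^k=C^T$ for $k\ge T$. The matrix $C^T$ minimizes $F$ over all $C$ with $\max_j\|C_j-C^T_j\|\le\sqrt\gamma/2$.
\item Let $\lb>0$, and let $B$ be any matrix with weights $\kappa_j$. Put $K=\sum_j\kappa_j$ and $e=L(B)-L_{\min}$. Then
\[
T\le2+8K+\frac{\nb+2K+e/\gamma}{\lb},\qquad L(C^T)\le L(B)+\gamma K.
\]
\item Let $\lb>0$, let $D$ be coercive with constant $\delta$, and let $s$ be the number of nonzero rows of a global minimizer of $F$. Then
\[
T\le2+\frac{2\nb+10s/\delta}{\lb}\le2+\frac{12\,\nb}{\delta\lb}.
\]
\item Let $\lb>0$ and use the nearest-solution rule. Then, for every $D\neq0$,
\[
T\le1+\frac{\nb}{\delta_*}\Big(\frac{32}{\lb}+2\log\frac1{\delta_*}\Big).
\]
\end{enumerate}
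\end{theorem}

Here and below, $C^T$, $S^T$, and $g^T$ refer to the iteration with index $T$. Part (a) removes the coercivity hypothesis from \cite[Theorem 4.1]{STW}; its proof adapts the arguments of \cite{BD,Foucart}. The new estimates are (b)--(d).

The weights also give a condition under which the output is globally optimal. Conditions of this kind are familiar for pursuit methods \cite{YLZ,JJL}.

\begin{corollary}\label{cor:global}
In the setting of Theorem~\ref{thm:upper}(b), suppose that $D$ is coercive with constant $\delta$, that $e<\delta\gamma$, and that $\|B_j\|\ge3\kappa_j\sqrt\gamma$ on $\supp B$. Then, from every initial guess, $S^T=\supp B$ and $C^T$ is the unique global minimizer of $F$.
\end{corollary}

Let $T_{\max}(\nb,\delta,\lb)$ be the largest stopping time among all problems and initial guesses for which the dictionary has $\nb$ columns, satisfies \eqref{eq:scale}, and is coercive with constant $\delta$. The next result shows that Theorem~\ref{thm:upper}(c) gives the correct growth of this quantity.

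\begin{theorem}\label{thm:sharp}
Let $0<\delta\le1/4$ and $0<\lb\le1/2$.
\begin{enumerate}[label=(\alph*)]
\item For each integer $d\ge1$ there is $c_d>0$ such that, whenever $\delta\ge\nb^{\,-d}$,
\[
c_d\,\frac{\nb}{\delta}\le T_{\max}(\nb,\delta,\tfrac12)\le22\,\frac{\nb}{\delta}.
\]
\item Along any sequence of parameters with $\delta\lb\to0$ and $\log(1/(\delta\lb))=o(\nb)$,
\[
T_{\max}(\nb,\delta,\lb)=\nb\,(\delta\lb)^{-1+o(1)}.
\]
\end{enumerate}
The lower bounds hold with $m=1$, $\gamma=1$, and $C^0=0$.
\end{theorem}

The estimate for the sum of squared step lengths in \cite{STW} involves $\delta^{-1}+\lb^{-1}$. By part (b), the stopping time is governed by the product of these two quantities. The proofs are in the Appendix.

\section{Examples}\label{sec:examples}

\textbf{Degenerate Sources.} Suppose that $V=D\star B+\xi$, where $B$ has $s$ nonzero rows, so that $e\le\|\xi\|^2$. Suppose also that the first source is coercive with constant $\delta_1$, and that $B_{j1}^2\ge\vartheta\|B_j\|^2$ for all $j$ and some $\vartheta>0$. By Proposition~\ref{prop:weights}(a), Theorem~\ref{thm:upper}(b) applies with $K\le s/(\vartheta\delta_1)$. The other sources may be equilibria or algebraic limit cycles.

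Weights can exist even if no source is coercive. Take $\dot x_1=-\omega_ix_2$, $\dot x_2=\omega_ix_1$, with $p=2$ and at least five distinct samples on each orbit. The only vanishing polynomials are the multiples of the equation of the circle. They contain no linear monomial, so Proposition~\ref{prop:weights}(b) applies to the true model.

\medskip

\noindent\textbf{Few Snapshots.} Let $n=1$, and let source $i$ consist of $\ell_i<\nb$ distinct positive samples. Any $\ell_i$ columns of $D^{(i)}$ are then independent \cite[Proposition 3.2]{STW}. Thus $\delta_*$ is the least coercivity constant of the $D^{(i)}$ on column sets of size $\ell_i$, and Theorem~\ref{thm:upper}(d) bounds the stopping time in terms of it.

\medskip

\noindent\textbf{Linear Oscillators.} The lower bounds use square invertible matrices $D\in\R^{N\times N}$ and vectors $V\neq0$. Call a column \emph{inert} if it has squared norm $1/2$ and is orthogonal to $V$ and to all other columns. Starting from zero, an inert column is never selected. We show that every such pair $(D,V)$ arises from exact trajectory data after adding at most three inert columns.

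Adding one inert column and one row if necessary, assume that $N$ is odd. Put $\omega=\sqrt2\|V\|$, and let $\mathcal T$ be the span of $\cos l\omega t$ and $\sin l\omega t$ for $1\le l\le(N+1)/2$. Sample one period at $N+2$ equally spaced times $t_k$, and use the inner product $(2N+4)^{-1}\sum_ku(t_k)w(t_k)$. These trigonometric functions and the constant $1$ are mutually orthogonal. For $x_0=\sqrt2\cos\omega t$ we have $\|1\|^2=\|x_0\|^2=1/2$ and $\|\dot x_0\|=\|V\|$.

Choose a linear isometry from $\R^N$ onto $\mathcal T\cap x_0^\perp$ that sends $V$ to $\dot x_0$, and let $x_1,\dots,x_N$ be the images of the columns of $D$. Then $x_0,\dots,x_N$ is a basis of $\mathcal T$. Since $\mathcal T$ is closed under differentiation, these functions solve a linear system with constant coefficients. Multiply the dictionary of degree $p=1$ and the samples of $\dot x_0$ by $(2N+4)^{-1/2}$. The resulting problem has the original loss, together with the two inert columns $1$ and $x_0$.

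\section{Conclusion}\label{sec:conclusion}

The group thresholding scheme always terminates, and its worst-case stopping time is $\nb/(\delta\lb)$ up to a factor that is subpolynomial in $1/(\delta\lb)$, throughout the subexponential range. We have removed that factor only in the range of Theorem~\ref{thm:sharp}(a), and we do not know whether the logarithm in Theorem~\ref{thm:upper}(d) is needed. All results assume exact least-squares solves. The slow examples are finely tuned and are not meant to describe typical data.

\section{Appendix}

\subsection*{Proof of Theorem~\ref{thm:upper}}\

\emph{Part 1: Descent, and statement (a).} For every $k\ge0$ and every $C$,
\begin{equation}\label{eq:expand}
L(C)=L(C^k)-2\langle g^k,C-C^k\rangle+\|D\star(C-C^k)\|^2.
\end{equation}
Replace the last term by $\|C-C^k\|^2$ and add the penalty. This gives a majorant of $F$ which agrees with $F$ at $C^k$, and which equals $\|C-C^k-g^k\|^2+\gamma\|C\|_{2,0}$ up to a constant. It is minimized row by row at $\widetilde C^{k+1}$. Refitting increases neither the loss nor the support, so $F(C^{k+1})\le F(\widetilde C^{k+1})\le F(C^k)$.

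From now on let $k\ge1$. Then $g^k$ vanishes on $S^k$, and $C^k$ vanishes off $S^k$. Hence
\begin{align*}
I_+&:=S^{k+1}\setminus S^k=\{j:\|g_j^k\|>\sqrt\gamma\},\\
I_-&:=S^k\setminus S^{k+1}=\{j\in S^k:\|C^k_j\|\le\sqrt\gamma\}.
\end{align*}
The matrix $\Delta^k:=\widetilde C^{k+1}-C^k$ has rows $g_j^k$ on $I_+$, rows $-C_j^k$ on $I_-$, and zero rows elsewhere. Put $U^k=C^{k+1}-\widetilde C^{k+1}$ and
\[
\Phi_k=L(C^k)-L_{\min}+\gamma|S^k|,\qquad d_k=\Phi_k-\Phi_{k+1},\qquad X_k=\sum_j(\|g_j^k\|^2-\gamma)_+.
\]
By the normal equations, $L(\widetilde C^{k+1})=L(C^{k+1})+\|D\star U^k\|^2$. Together with \eqref{eq:expand} and \eqref{eq:scale}, this gives
\begin{align}
d_k-\|D\star U^k\|^2
&\ge\sum_{j\in I_+}\big((1+\lb)\|g_j^k\|^2-\gamma\big)+\sum_{j\in I_-}\big(\gamma-(1-\lb)\|C_j^k\|^2\big)\notag\\
&\ge X_k+\lb\gamma\,(|I_+|+|I_-|).\label{eq:descent}
\end{align}

The number $\Phi_k$ depends only on $S^k$. It never increases, and it strictly decreases if $I_+\neq\emptyset$. If $I_+=\emptyset$ and $I_-\ne\emptyset$, then $|S^k|$ strictly decreases. Thus $S^1,\dots,S^T$ are distinct, and $T\le2^{\nb}$. Our convention makes the sequence constant from index $T$ on. If $\lb>0$, summing \eqref{eq:descent} also gives
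\begin{equation}\label{eq:tail}
T\le k+\frac{\Phi_k}{\lb\gamma}\qquad(1\le k\le T).
\end{equation}

At $k=T$, the rows of $C^T$ in $S^T$ have norm greater than $\sqrt\gamma$, and all rows of $g^T$ have norm at most $\sqrt\gamma$. A perturbation with row norms at most $\sqrt\gamma/2$ therefore removes no row. Each row that it creates costs $\gamma$ in the penalty and contributes at least $-\gamma$ to the linear term of \eqref{eq:expand}. The other rows contribute nothing to that term. This proves (a).

\medskip

\emph{Part 2: Statements (b) and (c).} We use a row-by-row form of the usual sublinear estimate for gradient descent \cite{Nesterov}. Let $J=\supp B$, $b_j=\|B_j\|$, $w_j=b_j^2/\kappa_j$, and $M_k=J\setminus S^k$. Since $\langle g^k,C^k\rangle=0$, Equation~\eqref{eq:expand} yields
\begin{equation}\label{eq:compare}
L(C^k)-L(B)+\|D\star(B-C^k)\|^2=2\langle g^k,B\rangle\le2\sum_{j\in M_k}\|g_j^k\|\,b_j.
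\end{equation}
By \eqref{eq:weights}, the squared norm on the left is at least $\sum_{M_k}w_j$. On the right, we use
\[
\|g_j^k\|\le\sqrt\gamma+(\|g_j^k\|^2-\gamma)_+^{1/2},\qquad 2\sqrt\gamma\,b_j\le2\gamma\kappa_j+w_j/2,
\]
followed by the Cauchy--Schwarz inequality and $X_k\le d_k$. Define
\[
\Psi_k:=\Phi_k-e-2\gamma K-\gamma\nb\ \le\ L(C^k)-L(B)-2\gamma K.
\]
We obtain
\begin{equation}\label{eq:key}
\Psi_k+\frac12\sum_{j\in M_k}w_j\le2\Big(d_k\sum_{j\in M_k}b_j^2\Big)^{1/2}.
\end{equation}
As $d_T=0$, we have $\Psi_T\le0$. Let $k_0\le T$ be the first index with $\Psi_{k_0}\le0$.

For $1\le k\le k_0-2$, both $\Psi_k$ and $\Psi_{k+1}=\Psi_k-d_k$ are positive. Square \eqref{eq:key} and divide by its left side. This gives
\[
1\le4\sum_{j\in M_k}\frac{b_j^2\,d_k}{(\Psi_k+w_j/2)^2}\le4\sum_{j\in J}b_j^2\int_{\Psi_{k+1}}^{\Psi_k}\frac{dt}{(t+w_j/2)^2}.
\]
The intervals of integration lie in $(0,\infty)$ and do not overlap. Summing over $k$, we get
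\[
k_0-2\le4\sum_{j\in J}b_j^2\cdot\frac{2}{w_j}=8K.
\]
Since $\Phi_{k_0}\le e+2\gamma K+\gamma\nb$, the bound on $T$ in (b) follows from \eqref{eq:tail}. At $k=T$, the right side of \eqref{eq:compare} is at most $2\sqrt\gamma\sum_{M_T}b_j\le\gamma K+\sum_{M_T}w_j$. Hence $L(C^T)\le L(B)+\gamma K$.

For (c), let $B$ be a global minimizer of $F$ and take $\kappa_j=1/\delta$. Comparison with a minimizer of $L$ gives $F(B)\le L_{\min}+\gamma\nb$, so $e\le\gamma\nb$. Now apply (b) with $K=s/\delta$.

\medskip

\emph{Part 3: Statement (d).} Here the comparison matrix is a later iterate, whose distance is controlled by the classical path length argument under gradient dominance \cite{Polyak}. Put $\kappa=1/\delta_*\ge1$ and $\beta=\kappa\gamma\nb$. Let $k_1$ be the first index with $\Phi_{k_1}\le4\beta$.

Since $g^k=D^T\star(\widehat V-D\star C^k)$, Proposition~\ref{prop:star} gives $\|g^k\|^2\ge(\Phi_k-\gamma\nb)/\kappa$. Also $d_k\ge X_k\ge\|g^k\|^2-\gamma\nb$. Therefore
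\begin{equation}\label{eq:linear}
d_k\ge\frac{\Phi_k}{2\kappa}>2\gamma\nb\qquad(1\le k<k_1).
\end{equation}
In particular $k_1\le T$. For $k<k_1$, both $\|g^k\|^2$ and $\|\Delta^k\|^2$ are at most $X_k+\gamma\nb\le\frac32d_k$.

Under the nearest-solution rule, column $i$ of $U^k$ is supported in $S^{k+1}$ and is orthogonal to the kernel of $D^{(i)}_{S^{k+1}}$. Proposition~\ref{prop:star} and \eqref{eq:descent} then give $\|U^k\|^2\le\kappa d_k$. Using \eqref{eq:linear},
\[
\|C^{k+1}-C^k\|\le\tfrac94\sqrt{\kappa d_k}\le\tfrac94\sqrt2\,\kappa\,\frac{d_k}{\sqrt{\Phi_k}}\le7\kappa\big(\sqrt{\Phi_k}-\sqrt{\Phi_{k+1}}\big).
\]
Take $B=C^{k_1}$, and define $J$, $b_j$, and $M_k$ as in Part 2. Summation gives $\|B-C^k\|\le7\kappa\sqrt{\Phi_k}$. Consequently,
\begin{equation}\label{eq:missing}
\Phi_k\ge t_j:=\frac{b_j^2}{49\kappa^2}\qquad(j\in M_k,\ k<k_1).
\end{equation}

Now suppose $\Phi_k>16\beta$, so that $k<k_1$. Then $L(C^k)-L(B)\ge\Phi_k-5\beta\ge\frac{11}{16}\Phi_k$. Inequality~\eqref{eq:compare} holds for every $B$, and so
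\[
\big(\tfrac{11}{32}\Phi_k\big)^2\le\tfrac32\,d_k\sum_{j\in M_k}b_j^2,\qquad\text{whence}\qquad 1\le d_k\sum_{j\in M_k}\frac{640\kappa^2t_j}{\Phi_k^2}.
\]
We also have $1\le2\kappa d_k/\Phi_k$ by \eqref{eq:linear}. For nonnegative numbers, $\min\{u,\sum v_j\}\le\sum\min\{u,v_j\}$. Combining these facts with \eqref{eq:missing}, we get
\[
1\le d_k\sum_{j\in J}\chi_j(\Phi_k),\qquad \chi_j(t):=2\kappa\min\Big\{\frac1{t_j},\ \frac1t,\ \frac{320\kappa t_j}{t^2}\Big\}.
\]
Each $\chi_j$ is nonincreasing, so
\[
\sum_kd_k\,\chi_j(\Phi_k)\le\int_0^\infty\chi_j(t)\,dt=2\kappa\big(2+\log(320\kappa)\big)\le2\kappa(8+\log\kappa).
\]
Thus at most $2\nb\kappa(8+\log\kappa)$ indices satisfy $\Phi_k>16\beta$. By \eqref{eq:tail},
\[
T\le1+2\nb\kappa(8+\log\kappa)+16\nb\kappa/\lb,
\]
which implies (d). \qed

\subsection*{Proof of Corollary~\ref{cor:global}}
Use the notation of Part 2, and let $Q=\|D\star(B-C^T)\|^2$. The hypotheses give $w_j\ge3\sqrt\gamma\,b_j\ge9\gamma$ and $e<\gamma$. By \eqref{eq:compare},
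\[
Q-e\le2\sqrt\gamma\sum_{j\in M_T}b_j\le\frac23\sum_{j\in M_T}w_j\le\frac23Q.
\]
So $Q<3\gamma$, which forces $M_T=\emptyset$. The equality in \eqref{eq:compare} now gives $Q=L(B)-L(C^T)\le e$, and hence $\|B-C^T\|^2<\gamma$. All rows of $C^T$ in $S^T$ have norm greater than $\sqrt\gamma$, so $S^T=J$. In particular, $F(C^T)-L_{\min}\le e+\gamma|J|$.

Let $C$ be any matrix, and put $M=J\setminus\supp C$. If $M\neq\emptyset$, then \eqref{eq:weights} and the triangle inequality give
\[
L(C)-L_{\min}\ge\big(3\sqrt{\gamma|M|}-\sqrt e\big)^2>e+\gamma|M|,
\]
so $F(C)>F(C^T)$. If $\supp C\supsetneq J$, the same conclusion follows from $\gamma>e$. If $\supp C=J$ and $C\ne C^T$, it follows from the strict convexity of $L$. \qed

\subsection*{Proof of Theorem~\ref{thm:sharp}}
The upper bounds follow from Theorem~\ref{thm:upper}(c). For the lower bounds, take $m=1$, $\gamma=1$, and $C^0=0$.

\medskip

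\emph{Part 1: Clocks.} Let $G$ be a symmetric $N\times N$ matrix with $0\prec G\prec I$. Put $A=I-G$, and write $\|x\|_G^2=\langle x,Gx\rangle$, and similarly for other matrices. Up to an additive constant,
\[
L(x)=\|x\|_G^2-2\langle b,x\rangle
\]
is the loss for $D=G^{1/2}$ and $V=G^{-1/2}b$. The vector that the scheme thresholds is
\[
z=x-\tfrac12\nabla L(x)=b+Ax.
\]
A vector $x$ supported in $S$ minimizes $L$ on $S$ if and only if $z$ agrees with $x$ on $S$. The next support is $\{j:|z_j|>1\}$. Denote the iterates by $c^k$, with $S^0=\emptyset$ and $c^0=0$.

We call $L$ a \emph{clock} of size $N$ and length $T$ if:
\begin{itemize}
\item its stopping time is $T\ge2$, and $\|b\|_\infty<2$;
\item no entry of $z$ has modulus $1$ at any of $c^0,\dots,c^T$;
\item some index $\varphi$ belongs to $S^T$ and to no earlier support.
\end{itemize}

For $q\ge2$ and $0<\mu<1$, the \emph{chain} is
\[
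L(x)=\sum_{j=1}^q\Big[(1-\mu)x_j^2-2x_j-2\varepsilon x_j\big((1-\mu)x_{j-1}-\tfrac12\big)\Big],\qquad(1-\mu)x_0:=1,
\]
with $\varepsilon>0$ small. On the support $\{1,\dots,k\}$, the active coefficients equal $(1-\mu)^{-1}+O(\varepsilon)>1$. Moreover, $z_{k+1}=1+\varepsilon/2+O(\varepsilon^2)$, and $z_j=1-\varepsilon/2$ for $j>k+1$. So the chain is a clock of size and length $q$, with $A=\mu I+O(\varepsilon)$.

We measure clocks in two ways. A clock has \emph{I-level} $E$ if $\|A\|\le E$, if $\|c^k\|_\infty<2$ for all $k$, and if $\|x\|_A^2\le E$ whenever $\|x\|_\infty\le2$ and $x$ is supported in some $S^k$. It has \emph{II-level} $E$ if $\|x\|_{G^{-1}}^2\le E$ whenever $\|x\|_\infty\le2$.

\begin{lemma}\label{lem:restart}
There are absolute constants $a_0\ge4$ and $E_*\in(0,\frac12]$ with the following property. Let $q\ge2$ and $h\ge1$ be integers, and consider a clock of size $N$ and length $T$. In each case below there is a clock of size at most $h(N+4q)$ and length at least $hqT$, whose matrices $G'$ and $A'$ satisfy the stated bounds.
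\begin{enumerate}[label=(\Roman*)]
\item If the given clock has I-level $E$ and $a_0qE\le E_*$, then
\[
\|A'\|\le a_0qE,\qquad\|A'^{-1}\|\le\|A^{-1}\|+a_0qN/E.
\]
For $h=1$, the new clock has I-level $a_0qE$.
\item If the given clock has II-level $E\ge400q$, then
\[
\|G'^{-1}\|\le a_0E,\qquad\lambda_{\min}(A')\ge\big(1-2\sqrt{q/E}\big)\lambda_{\min}(A).
\]
For $h=1$, the new clock has II-level $a_0qE$.
\end{enumerate}
\end{lemma}

The lemma is proved in Parts 2--4. We take $h$ copies of the clock and add small blocks of variables. The blocks act one after another, and each restarts a copy.

\medskip

\emph{Part 2: The construction.} Let $x^\circ$ equal $b$ on $S^T$ and zero elsewhere, and let $v=Ax^\circ$. Take copies $x^1,\dots,x^h\in\R^N$ and blocks $y^1,\dots,y^{hq}$, with $q$ blocks attached to each copy. Let $\sigma_i$ be the sum of $y^r_2/u$ over the blocks attached to copy $i$. Define
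\[
L_0=\sum_{i=1}^h\Big[L(x^i)+2\sigma_i\langle v,x^i-x^\circ\rangle+\alpha(\sigma_i^2-2\sigma_i)\Big]+\sum_{r=1}^{hq}\pi(y^r).
\]
The constants $u>0$ and $\alpha$, and the quadratic function $\pi$, are specified below.

For $L_0$, the vector $z$ on copy $i$ is $b+A(x^i-\sigma_ix^\circ)$. On a block attached to copy $i$, it is the vector $y^r-\frac12\nabla\pi(y^r)$ of the isolated block, with
\[
\psi_i=\frac{\langle v,x^\circ-x^i\rangle+\alpha(1-\sigma_i)}{u}
\]
added to its second entry. Each copy will always be in one of two situations.
\begin{itemize}
\item \emph{Running:} $\sigma_i=0$, the support is $S^k$, and $x^i=c^k$. The copy then behaves exactly as the given clock.
\item \emph{Restarting:} $\sigma_i=1$, the support is $S^T$, and $x^i=x^\circ$. Then $\psi_i=0$, and $z=b$ on the copy. Since $b$ agrees with $x^\circ$ on $S^T$, the optimality conditions on the copy hold. Its next support is $S^1$.
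\end{itemize}

\emph{Blocks for case (I).} Let $\rho=4E$, $\alpha=-\langle v,x^\circ\rangle$, and, for $y\in\R^3$,
\[
\pi(y)=\|y\|^2-\rho\|y\|_W^2-2y_1-2(1-\rho)(y_2+y_3),\qquad
W=\begin{pmatrix}69&2&2\\2&1&-3\\2&-3&10\end{pmatrix}.
\]
The leading principal minors of $W$ are $69$, $65$, and $1$, so $W\succ0$. On any support, the active entries of the minimizer of $\pi$ are $1+O(\rho)$. This gives the following values of $z$ for the isolated block, where $\mathbf 1=(1,1,1)$:
\[
\begin{array}{l|l|l}
\text{state}&\text{support}&z\\\hline
\text{idle}&\emptyset&\mathbf 1+\rho(0,-1,-1)\\
\text{armed}&\{1\}&\mathbf 1+\rho(69,1,1)+O(\rho^2)\\
\text{firing}&\{1,2,3\}&\mathbf 1+\rho(73,-1,8)+O(\rho^2)\\
\text{spent}&\{1,3\}&\mathbf 1+\rho(71,-2,11)+O(\rho^2)
\end{array}
\]
Since $\rho\le E_*$, we can fix $E_*$ so small that all entries lie in $(\frac34,\frac54)$ and all error terms are smaller than $\rho/4$. Let $u$ be the value of $y_2$ in the firing state.

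For a running copy,
\[
|\psi_i|=|\langle x^\circ,Ac^k\rangle|/u\le E/u\le\rho/2.
\]
Adding this number to $z_2$ in the idle, armed, or spent state changes no comparison with the threshold. It does not affect optimality either, because $y_2$ is inactive in those states.

\emph{Blocks for case (II).} Let $\rho=u=9E$ and $\alpha=6E+\langle v,c^1-x^\circ\rangle$. For $y\in\R^4$, put $\pi(y)=R(y)/\rho-2y_1$, where
\[
R(y)=(y_1-2y_2-2y_4)^2+2(y_2+\tfrac12y_3)^2+y_3^2+(y_4-2y_3)^2.
\]
The matrix of $R$ has diagonal $(1,6,\frac{11}2,5)$, and its inverse has diagonal $(16,\frac34,1,5)$. Taking traces,
\begin{equation}\label{eq:R}
\|y\|^2/23\le R(y)\le18\|y\|^2.
\end{equation}
The isolated block has the following exact values of $z$. Each row is checked by substituting for $y$ the restriction of $z$ to the support.
\[
\begin{array}{l|l|l}
\text{state}&\text{support}&z\\\hline
\text{idle}&\emptyset&(1,\ 0,\ 0,\ 0)\\
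\text{armed}&\{1\}&(\rho,\ 2,\ 0,\ 2)\\
\text{firing}&\{1,2,4\}&(7\rho,\ \rho,\ 3,\ 2\rho)\\
\text{spent}&\{1,3,4\}&(47\rho/3,\ -2/3,\ 8\rho/3,\ 22\rho/3)
\end{array}
\]

The matrices $A$ and $G$ commute and lie between $0$ and $I$. So both $\|v\|_{G^{-1}}^2$ and $\langle v,x^\circ\rangle=\|x^\circ\|_A^2$ are at most $\|x^\circ\|_{G^{-1}}^2\le E$. Also $\|c^k\|_G^2=\langle b,c^k\rangle$, which gives $\|c^k\|_G^2\le\|b\|_{G^{-1}}^2\le E$ and $|\langle v,c^k\rangle|\le E$. Hence $4E\le\alpha\le7E$. For a running copy,
\[
\psi_i=\frac23+\frac{\langle v,c^1-c^k\rangle}{\rho}\in\Big[\frac49,\frac89\Big].
\]
Again, this changes no comparison in the idle, armed, or spent state.

Immediately after firing, the block has support $\{1,2,3,4\}$ and its copy has support $S^1$. At $x^i=c^1$ and $\sigma_i=0$ we have $\psi_i=2/3$, which cancels the entry $-2/3$ in the table. The spent vector therefore has $z_2=y_2=0$, and it satisfies the optimality conditions on $\{1,2,3,4\}$. We call this state spent as well. Its next support is $\{1,3,4\}$.

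In both cases, an armed block fires at the next step, a firing block becomes spent, and a spent block stays spent. An idle block has $z_1=1$ exactly, and its other entries are below the threshold in modulus.

\medskip

\emph{Part 3: Spectral bounds.} Let $G_0$ be the matrix of the quadratic part of $L_0$, and let $A_0=I-G_0$. These are direct sums of $h$ identical matrices, so it suffices to treat $h=1$. Let $y$ collect the $q$ blocks, so that $\sigma^2\le q\|y\|^2/u^2$. All implied constants below are absolute.

In case (I), the quadratic form of $A_0$ is
\[
\mathcal A(x,y)=\|x-\sigma x^\circ\|_A^2+\rho\sum_r\|y^r\|_W^2.
\]
Since $\|A\|\le E$ and $\|x^\circ\|_A^2\le E$, we have $\|A_0\|=O(qE)$. Next,
\[
\|x\|\le\|A^{-1}\|^{1/2}\|x-\sigma x^\circ\|_A+4\sqrt{qN}\,\|y\|,\qquad\|y\|^2\le\|W^{-1}\|\sum_r\|y^r\|_W^2.
\]
By the Cauchy--Schwarz inequality,
\[
\|x\|^2+\|y\|^2\le\big(\|A^{-1}\|+O(qN/E)\big)\,\mathcal A(x,y).
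\]
Finally, suppose that $\|(x,y)\|_\infty\le2$, that $x$ is supported in some $S^k$, and that at most one $y_2^r$ is nonzero. Then $|\sigma|\le4$, and
\begin{equation}\label{eq:level}
\mathcal A(x,y)\le25E+12q\rho\|W\|=O(qE).
\end{equation}

In case (II), we have $2|\sigma\langle v,x\rangle|\le\frac14\|x\|_G^2+4E\sigma^2$. Since $\alpha\ge4E$, inequality~\eqref{eq:R} gives
\[
G_0\succeq\tfrac34G\oplus(207E)^{-1}I.
\]
The II-level implies $\|G^{-1}\|\le E/4$, so $\|G_0^{-1}\|\le207E$. It also follows that $\|(x,y)\|^2_{G_0^{-1}}=O(qE)$ whenever $\|(x,y)\|_\infty\le2$.

Put $\theta=\sqrt{q/E}\le1/20$. Then $2|\sigma\langle v,x\rangle|\le\theta\|x\|_A^2+E\sigma^2/\theta$. Moreover, $E\sigma^2\le\theta^2\|y\|^2/81$ and $18/\rho\le\theta^2$. The quadratic form of $A_0$ is therefore at least
\[
(1-\theta)\|x\|_A^2+\Big(1-\frac{\theta+7\theta^2}{81}-\theta^2\Big)\|y\|^2\ \ge\ (1-\theta)\big(\|x\|_A^2+\|y\|^2\big).
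\]

Fix $a_0$ larger than all the constants that occur. Then $0\prec G_0\prec I$ in both cases, and the spectral bounds of Lemma~\ref{lem:restart} hold for $G_0$ with strict inequality, as do the level estimates just obtained. They persist when coordinates are deleted, and under sufficiently small perturbations.

\medskip

\emph{Part 4: The run.} Delete all coordinates of the last block except its first. Consider the following prescribed sequence of supports.
\begin{enumerate}
\item All copies run from $S^0$ to $S^T$, while all blocks are idle.
\item For $r=1,\dots,hq-1$ in turn, block $r$ is armed, then firing, then spent. Its copy is restarting while the block fires, and then runs from $S^1$ to $S^T$. The other copies stay at $S^T$.
\item The last block is armed, and nothing changes afterwards.
\end{enumerate}
The vectors described in Part 2 satisfy the optimality conditions on these supports. Since $G_0\succ0$, they are the restricted minimizers of $L_0$. Every comparison with the threshold is strict and agrees with the prescribed sequence, except for the ties $z_1=1$ in idle blocks.

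We break these ties by a small perturbation. Let $\bar y$ be the value of $y_3$ in the spent state, and put $y^0_3:=\bar y$. For a constant $\Gamma>0$, define the affine functions
\[
\tau_r=\sum_{i=1}^h\frac{x^i_\varphi}{c^T_\varphi}+\frac{y_3^{r-1}}{\bar y}-h-\frac12-\Gamma\sum_{i=1}^h\sigma_i.
\]
Here $c^T_\varphi\neq0$, because the support $S^T$ is fixed by the scheme. Evaluate $\tau_r$ along the prescribed sequence.

If a block is firing, then $\sum_i\sigma_i=1$, and we choose $\Gamma$ so large that every $\tau_r$ is at most $-1/2$ in all such states. Otherwise all $\sigma_i$ vanish, and each of the $h+1$ quotients equals $0$ or $1$. In that case $\tau_r=1/2$ if all copies are at $S^T$ and either $r=1$ or block $r-1$ is spent, and $\tau_r\le-1/2$ if not. So, for an idle block $r$, the number $\tau_r$ is nonzero, and it is positive exactly when the block is due to be armed at the next step.

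Now set
\[
L'=L_0-2\varepsilon\sum_{r=1}^{hq}y_1^r\,\tau_r.
\]
No $\tau_r$ involves the first coordinate of a block. Hence an idle block $r$ has $z_1=1+\varepsilon\tau_r$ exactly. The restricted minimizers on the finitely many prescribed supports depend continuously on $\varepsilon$. For small $\varepsilon>0$, all strict comparisons and the signs of the $\tau_r$ are therefore preserved. It follows that the scheme for $L'$ follows the prescribed sequence, with no ties.

The sequence contains $hq$ successive runs of length $T$, and the coordinate of the last block appears only in the final support. The linear coefficient of $L'$ is the value of $z$ at the origin, whose entries have modulus less than $2$. Thus $L'$ is a clock of the required size and length.

In case (I), all iterates have entries of modulus less than $2$, and at most one coordinate $y^r_2$ is active at a time. So \eqref{eq:level} gives the claimed I-level. The other bounds follow from Part 3. This proves Lemma~\ref{lem:restart}.

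\medskip

\emph{Part 5: Iterating the lemma.} We claim that there is an absolute constant $a\ge4$ with the following property. For all integers $q\ge2$, $h\ge1$, and $d_1,d_2\ge0$ with $d=d_1+d_2\ge1$, there is a clock with
\begin{equation}\label{eq:size}
N\le4hq(d+1),\qquad T\ge hq^{d+1},
\end{equation}
and
\begin{equation}\label{eq:spec}
\|A^{-1}\|\le\begin{cases}2,&d_1=0,\\(aq)^{d_1+2},&d_1\ge1,\end{cases}
\qquad
\|G^{-1}\|\le\begin{cases}2,&d_2=0,\\(d_1+1)(aq)^{d_2},&d_2\ge1.\end{cases}
\end{equation}
Start from a chain of size $q$. Apply case (I) of the lemma $d_1$ times and then case (II) $d_2$ times. Use $h$ copies in the last application and one copy in all the others. This gives \eqref{eq:size}. It remains to check the hypotheses of the lemma and \eqref{eq:spec}.

If $d_1\ge1$, take $\mu=E_*/(5q(a_0q)^{d_1})$. The chain has I-level $5\mu q$ and $\|A^{-1}\|\le2/\mu$. After $i<d_1$ applications, the I-level is $5\mu q(a_0q)^i$ and the size is at most $4q(i+1)$. So all $d_1$ applications are allowed. After them, $\|A\|\le E_*\le1/2$, hence $\|G^{-1}\|\le2$, and
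\[
\|A^{-1}\|\le\frac2\mu+\frac{4a_0q}{5\mu}\sum_{i\ge0}\frac{i+1}{(a_0q)^i}\le\frac{2a_0q}{\mu}.
\]
If $d_1=0$, take $\mu=3/4$ instead. For small $\varepsilon$, the chain has $\lambda_{\min}(A)\ge0.7$ and $\|G^{-1}\|\le5$.

Suppose $d_2\ge1$. In either case, the clock obtained so far has II-level $400q(d_1+1)$. After $i<d_2$ applications of case (II), the level is $E_i=400q(d_1+1)(a_0q)^i$. Since $2\sum_i\sqrt{q/E_i}\le1/5$, these applications together multiply $\lambda_{\min}(A)$ by at least $4/5$. At the end,
\[
\|G^{-1}\|\le a_0E_{d_2-1}=400(d_1+1)(a_0q)^{d_2}.
\]
This proves \eqref{eq:spec} for a sufficiently large $a$.

\medskip

\emph{Part 6: Choice of parameters.} Suppose $\nb\ge4q(d+1)$. Take $h=\lfloor\nb/(4q(d+1))\rfloor$, and add inert columns until there are $\nb$ columns. If the bounds in \eqref{eq:spec} are at most $1/\lb$ and $1/\delta$ respectively, then
\begin{equation}\label{eq:lower}
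T_{\max}(\nb,\delta,\lb)\ge\frac{\nb\,q^d}{8(d+1)}.
\end{equation}

For (a), take $d_1=0$, $d_2=d$, and $q=\lfloor\delta^{-1/d}/(4a(d+1))\rfloor$. Then $4q(d+1)\le\nb$ and $(aq)^d\le1/\delta$. If $q\ge2$, the claim follows from \eqref{eq:lower}. If $q<2$, then $1/\delta$ is bounded in terms of $d$, and it suffices to use the chain of length $\nb$ with $\mu=2/3$.

For (b), put $P=1/(\delta\lb)$ and
\[
q=\Big\lfloor\min\big\{\log P,\ \sqrt{\nb/\log P}\big\}\Big\rfloor.
\]
Then $q\to\infty$ and $q\log P=o(\nb)$. Let $d_1$ be the largest integer for which the first bound in \eqref{eq:spec} is at most $1/\lb$. Then let $d_2$ be the largest integer for which the second is at most $1/\delta$. With $d=d_1+d_2$, these choices give
\[
(aq)^d\le P\le(d+1)(aq)^{d+4}.
\]
Hence $d\le\log P$, and so $4q(d+1)=o(\nb)$. Both $(d+1)(aq)^4$ and $a^d\le P^{\log a/\log(aq)}$ are $P^{o(1)}$. It follows that $q^d\ge P^{1-o(1)}$, and in particular $d\ge1$ eventually. Inequality~\eqref{eq:lower} now gives $T_{\max}\ge\nb P^{1-o(1)}$. \qed

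\begin{thebibliography}{99}

\bibitem{BD} T. Blumensath and M. E. Davies, \emph{Iterative thresholding for sparse approximations}, J. Fourier Anal. Appl. 14 (2008), 629--654.

\bibitem{BFH} J.-L. Bouchot, S. Foucart, and P. Hitczenko, \emph{Hard thresholding pursuit algorithms: number of iterations}, Appl. Comput. Harmon. Anal. 41 (2016), 412--435.

\bibitem{BPK} S. L. Brunton, J. L. Proctor, and J. N. Kutz, \emph{Discovering governing equations from data by sparse identification of nonlinear dynamical systems}, Proc. Natl. Acad. Sci. USA 113 (2016), 3932--3937.

\bibitem{Foucart} S. Foucart, \emph{Hard thresholding pursuit: an algorithm for compressive sensing}, SIAM J. Numer. Anal. 49 (2011), 2543--2563.

\bibitem{GM} E. Goles and S. Mart\'inez, \emph{Exponential transient classes of symmetric neural networks for synchronous and sequential updating}, Complex Systems 3 (1989), 589--597.

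\bibitem{JJL} Y. Jiao, B. Jin, and X. Lu, \emph{Group sparse recovery via the $\ell^0(\ell^2)$ penalty: theory and algorithm}, arXiv:1601.04174.

\bibitem{Lu} Z. Lu, \emph{Iterative hard thresholding methods for $l_0$ regularized convex cone programming}, Math. Program. 147 (2014), 125--154. Theorem numbering as in arXiv:1211.0056.

\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{Polyak} B. T. Polyak, \emph{Gradient methods for the minimisation of functionals}, USSR Comput. Math. Math. Phys. 3 (1963), 864--878.

\bibitem{STW} H. Schaeffer, G. Tran, and R. Ward, \emph{Learning dynamical systems and bifurcation via group sparsity}, arXiv:1709.01558.

\bibitem{SL1} J. Shen and P. Li, \emph{On the iteration complexity of support recovery via hard thresholding pursuit}, International Conference on Machine Learning, 2017.

\bibitem{SL2} J. Shen and P. Li, \emph{Partial hard thresholding: towards a principled analysis of support recovery}, Advances in Neural Information Processing Systems, 2017.

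\bibitem{WK} M. Wendels and J. N. Kutz, \emph{Data-driven discovery of sparse governing equations with parameterized operators}, arXiv:2611.28556.

\bibitem{WDY} J. Wu, Z. Dong, and J.-F. Yin, \emph{Iterative thresholding pursuit with continuation for $\ell_{1-2}$-regularized sparse recovery}, arXiv:2606.05657.

\bibitem{YLZ} X.-T. Yuan, P. Li, and T. Zhang, \emph{Exact recovery of hard thresholding pursuit}, Advances in Neural Information Processing Systems, 2016.

\bibitem{ZS} L. Zhang and H. Schaeffer, \emph{On the convergence of the SINDy algorithm}, Multiscale Model. Simul. 17 (2019), 948--972.

\bibitem{ZPX} S. Zhou, L. Pan, and N. Xiu, \emph{Newton method for $\ell_0$-regularized optimization}, arXiv:2004.05132.

\end{thebibliography}

\end{document}
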